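# Anticipation-Based Temporal Pattern Generation with the Fewest Context Detectors

Claude

*Autonomous unpublished manuscript*

***Abstract*—The anticipation model of Wang and Yuwono generates a sequence by detecting contexts in a short-term memory of capacity $r$. Given $N$ detectors, it is known to learn any sequence of length $N$ and degree $k\le r$ in finitely many training sweeps. A new deterministic training algorithm is given for the same generating network. It uses temporary counters and tags at the detector connections, and one phase of message exchange among detectors. For $k\le r$ it succeeds as soon as the network has $m^*$ detectors, where $m^*$ is the least number of context detectors that can generate the sequence at all. If the sequence closes with an end marker, at most $4\log_2k+4$ sweeps are used, whatever its length. The original one-shot rule is shown to take $\Theta(Nk)$ sweeps in the worst case over all alphabets, which refutes the earlier estimate $k(k+1)/2$, and to need $\Omega(km^*)$ detectors on some sequences. For sequences whose first and last symbols occur only once, $m^*$ is determined by the substring complexity up to logarithmic factors.**

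## I. Introduction

A network that reproduces a temporal pattern must decide from the recent past what comes next. When the pattern repeats itself, the last component does not settle the question, and the network has to discover how much of the past matters. This has two costs: 1) *Space*, the number of units devoted to the pattern. 2) *Practice*, the number of presentations, or sweeps, needed to learn it. This paper shows how to make the first as small as possible while keeping the second low.

We consider a sequence $S=p_1p_2\cdots p_N$, $N\ge2$, over an alphabet $\Sigma$ of $n$ symbols. In the terminology of Wang and Arbib [2], the *degree* $k$ of $S$ is the least number of preceding components that always determines the next one. We say that $S$ has an *end marker* if $p_N$ occurs nowhere else in it. Logarithms are to base 2.

Wang and Arbib [2], [3] generated complex sequences with a preassigned context detector for each transition. Wang and Yuwono [1] made the assignment self-organizing: a detector anticipates the next component, and lengthens its context after a mismatch. Their main theorem says that a network with $m$ detectors and short-term memory (STM) of capacity $r$ learns every sequence with $N\le m$ and $k\le r$. The theorem does not bound the number of sweeps, for which an informal argument in [1] gives $k(k+1)/2$. The model was later extended to incremental learning of several sequences and to chunking [4], [5]. Memorization guarantees are also known for other neural architectures [6], [7]. To our knowledge, none of these results compares the size of the trained network with the smallest one that suffices for the given sequence.

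Related questions have been studied outside neural networks. Contexts of variable length are grown in Kohonen's dynamically expanding context [8] and in prediction suffix trees [9], [10]. Kosoy [11] bounds the mistakes and memory of online predictors by the compressibility of the sequence. These methods do not promise a smallest set of contexts. A smallest table under the longest-match rule can be found by the parsimony recursion of Fitch [12] and Hartigan [13], which appears for routing tables in the work of Draves *et al.* [14]. That recursion and its incremental versions [15] work on a stored tree of all the entries. In our setting the tree is seen only through the STM, and it may have many more nodes than the network has detectors.

This paper presents a training algorithm under which the network learns every sequence that its context detectors can represent. Let $k\le r$, and let $m^*$ be the least number of context detectors that generate $S$. Theorem 1 replaces the hypothesis $m\ge N$ of [1] by the necessary condition $m\ge m^*$. It bounds training by $2k+2$ sweeps in general, and by $4\log k+4$ sweeps when $S$ has an end marker. The algorithm needs additional circuitry during training, but generation is unchanged.

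Theorem 2 shows that a new rule is needed. The original rule can take on the order of $Nk$ sweeps, and no more. On one family over five symbols, it needs $\Omega(N)$ detectors and $\Omega(N^2)$ sweeps, while the new algorithm needs six detectors and $O(\log N)$ sweeps. Theorem 3 relates $m^*$ to the substring complexity when the first and last symbols are unique.

The algorithm draws on three known ideas: the parsimony recursion, the threshold splitting of trie nodes used to detect heavy network traffic [16], and the halving property of heavy paths [17]. What we add is a way to locate all the ambiguous contexts in few sweeps without ever exceeding the optimal number of detectors.

Section II recalls the network and its original training rule. Section III defines the new algorithm, and Section IV proves the main theorem. Section V treats the efficiency of the original rule, the size of $m^*$, and multiple sequences. Section VI discusses the scope of the results.

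## II. Network Architecture

The network of [1] has $n$ input terminals, each feeding a chain of $r$ shift-register (SR) units. It has $m$ detectors in a winner-take-all layer, and one modulator per detector. At time $t$, stage $j$ of the chain for $p_{t-j+1}$ has activity $V_j=1-(j-1)\delta>0$, where $\delta$ is the decay parameter. The other units of that stage are silent. The STM is empty at the start of a sweep, and we write $p_i=\square$ (blank) for $i\le0$.

A *position* is a time $t\in\{1,\dots,N-1\}$, and its *successor* is $p_{t+1}$. Its *window* is the STM content $y_t=p_{t-r+1}\cdots p_t$. A string $v$ *matches* $t$ if it is a suffix of $\cdots\square\square p_1\cdots p_t$. We write $\mathrm{Pos}(v)$ for the set of positions matched by $v$, and call its size the *weight* of $v$. Stage $j$ of a string is its $j$th symbol from the right. The *parent* of a nonempty string is obtained by deleting its leftmost symbol, and the string is a *child* of its parent.

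A nonempty string of positive weight is *pure* if all its positions have the same successor, and *mixed* otherwise. Every nonempty suffix of a mixed string is mixed. A string containing a blank matches at most one position, so it is never mixed. The degree $k$ is the least positive integer such that no string of length $k$ is mixed. Hence mixed strings have length at most $k-1$.

As in the analysis of [1], learning is one-shot. The normalized Hebbian rule *tunes* a detector to the last $d$ components by giving it the weights

$$\frac{V_j}{C+V_1+\cdots+V_d},\qquad j=1,\dots,d,\tag{1}$$

from the active SR units of the first $d$ stages, and weight zero from all others. Its threshold becomes $\theta(d)=\sum_{j\le d}V_j^2/(C+\sum_{j\le d}V_j)$. The detector then fires exactly when this string, its *context*, matches. We keep the assumption of [1] that

$$C>\frac{\delta r(r-1)}{6}\left[1+\frac{\delta+2}{1-\delta(r-1)}\right].\tag{2}$$

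By [1, Proposition 1], this gives $\theta(1)<\cdots<\theta(r)$, so the longest matching context wins. The modulator of a detector stores one symbol, its *anticipation*.

A trained network is therefore a *table*: a set of distinct nonempty contexts over $\Sigma$, of length at most $r$, each with an anticipation. The table is *correct* if at every position some context matches and the longest one anticipates the successor.

If $k>r$, no table is correct, because two positions with the same window have different successors. If $k\le r$, the windows with their blanks deleted form a correct table. In that case we define $m^*$ as the least size of a correct table. Thus $m^*\le N-1$.

We call the training rule of [1, (4)–(9)] the *expansion rule*. Each detector has a degree parameter $d$, and at each position $t$ the following happens.

1) The longest matching context wins. If there is none, an uncommitted detector, if one is left, is committed as the winner, with $d=0$ and no anticipation.
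2) The winner is tuned to the last $\min\{\max(d,1),t,r\}$ components.
3) If the winner does not anticipate $p_{t+1}$, a *mismatch* occurs. Then $d$ increases by one and the anticipation becomes $p_{t+1}$.

Under this rule a context changes only by growing to the left. Contexts stay distinct, since only the longest matching one grows.

## III. Learning Algorithm

### A. Model Definition

The new algorithm finds the mixed strings before it commits any detector. For this purpose a detector unit can hold temporary records, which we call *probes*.

A probe has a *prototype*, a string of length $r$ over $\Sigma\cup\{\square\}$. It also has a *cell* $(j,c)$ for each stage $j$ and each $c\in\Sigma\cup\{\square\}$. This is one cell per connection from the SR units, plus one per stage for silence. A cell holds a counter, initially zero, and a tag, initially empty. Cell $(j,c)$ *represents* the string formed by $c$ followed by the last $j-1$ symbols of the prototype. The cell is *hit* when that string matches the current position.

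Probes come in generations, and a unit holds at most one probe from each of two consecutive generations. A generation must therefore have at most $m$ probes. Relative to the current generation, a string is

- *covered* if it is a suffix, possibly empty, of a prototype;
- *visible* if a cell represents it, that is, if its length is between 1 and $r$ and its parent is covered;
- *open* if it is mixed and not covered;
- a *tip* if it is visible and mixed and has no visible mixed child.

Nonempty covered strings are visible, and so are the nonempty suffixes of visible strings.

At position $t$, the *leader* is the probe whose prototype has the longest common suffix with $y_t$, with ties going to the oldest probe. Let that suffix have length $j$. The covered suffixes of $y_t$ are those of length at most $j$, so every visible suffix of $y_t$ is represented in the leader. If $j<r$, the cell of the leader that represents the suffix of length $j+1$ is the *exit cell*.

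Training proceeds as follows. The algorithm is not told $N$, $k$ or $m^*$.

*Step 1 (counting sweep).* Count the positions and set $T=\lceil (N-1)/m\rceil$.

*Step 2 (seeding sweep).* Create a probe with prototype $y_1$. At each later position $t$, increment the counter of the exit cell, if there is one. If this counter reaches $T$, create a probe with prototype $y_t$. These probes form the first generation.

*Step 3 (tagging sweep).* Every cell that is hit compares its tag with the next input. An empty tag is set to that symbol. A tag holding a different symbol is set to "mixed" and stays so. A global flag, lowered at the start of the sweep, is raised if the tag of the exit cell becomes "mixed". If the flag is down at the end of the sweep, go to Step 5.

*Step 4 (averaging sweep).* At each position the leader finds the longest visible mixed suffix $v$ of the window, if any, and checks whether it is a tip. Its own tags suffice for this. Either $v$ belongs to the exit cell and has no visible children, or $v$ is a suffix of the leader's prototype and all its children have cells there.

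When a tip $v$ is first met, a probe of the next generation is assigned to it and stores $v$. At this and every later position matched by $v$, that probe increments its counter $(j,c)$ for each stage $j$, where $c$ is the symbol at stage $j$ of the window. At the end of the sweep, each new probe takes as its prototype a most frequent symbol at every stage. Discard the old generation and return to Step 3.

*Step 5 (settling, without input).* Call a blank-free string of positive weight *relevant* if it has length one or a mixed parent. From the longest relevant strings to the shortest, define nonempty sets $F(v)\subseteq\Sigma$ as follows.

- If $v$ is pure, $F(v)$ consists of the successor of its positions.
- If $v$ is mixed and $v=p_1\cdots p_t$, then $F(v)=\{p_{t+1}\}$. This symbol is the tag of $\square v$.
- Otherwise $F(v)$ consists of the symbols that lie in $F(u)$ for the greatest number of relevant children $u$ of $v$.

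Then go from the shortest to the longest. Give the empty string a value $\bot\notin\Sigma$. A relevant string $v$ inherits the value of its parent if that value lies in $F(v)$. Otherwise $v$ is *marked*, and its value is the first member of $F(v)$ in a fixed order of $\Sigma$.

We show below that all mixed strings are covered when this step begins. Each probe can then compute $F$ for the mixed suffixes of its own prototype. It has the tags of their pure children, and it receives the set of each mixed child by broadcast from a probe covering that child. At most $m(k-1)$ broadcasts are needed. The values and marks of these suffixes and of their pure children, and those of the pure strings of length one, need no further communication.

*Step 6 (writing sweep).* At position $t$ the leader determines the longest marked suffix of the window. If no detector is yet tuned to it, an uncommitted detector is tuned to it by (1), and its modulator learns $p_{t+1}$. After the sweep all probes are erased.

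### B. Sequence Generation

Generation is as in [1]. The component $p_1$ is presented, and at each step the anticipation of the winner is fed back as the next input. By induction on $t$, the first $N$ components are those of $S$ exactly when the table is correct. Probes take no part in generation.

### C. Example

Let $S=XABABYABABA\#$, so that $N=12$ and $k=5$. Take $r=5$ and $m=6$, which gives $T=2$. Seeding starts with the prototype $\square\square\square\square X$. The counters for $A$ and $B$ reach 2 at positions 4 and 5, creating the prototypes $\square XABA$ and $XABAB$. No other counter reaches 2.

The mixed strings are $A$, $BA$, $ABA$, $B$, $AB$, $BAB$ and $ABAB$. All are covered, so the flag stays down and no averaging is needed. Settling gives, among others, $F(ABA)=\{B\}$, $F(ABAB)=\{A,Y\}$ and $F(AB)=\{A\}$. The fourth sweep writes the table

$$X\to A,\quad Y\to A,\quad A\to B,\quad B\to A,\quad BABA\to\#,\quad XABAB\to Y.$$

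By Theorem 2(b) below, the expansion rule has not learned this sequence after six sweeps, however many detectors it has.

## IV. Analysis of the Algorithm

We assume $k\le r$ in the propositions of this section. The first one will keep every generation of probes within the budget.

*Proposition 1:* Let $v_1,\dots,v_q$ be mixed strings, none a suffix of another. Every correct table has $q$ distinct contexts, the $i$th of which has $v_i$ as a proper suffix. In particular, $q\le m^*$.

*Proof:* Suppose no context has $v_i$ as a proper suffix. Then the contexts that match a position of $\mathrm{Pos}(v_i)$ are exactly those that are suffixes of $v_i$. All these positions have the same winner, which is impossible because $v_i$ is mixed. Finally, no context ends in two of the $v_i$, since one of them would be a suffix of the other. Q.E.D.

*Proposition 2:* The seeding sweep creates at most $m$ probes. After it, every open string has weight at most $(k-1)T$.

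*Proof:* Whenever the exit cell represents a string $u$, the leader is the oldest probe whose prototype ends in the parent of $u$. This is the same probe on every such occasion, so all increments for $u$ go to one counter. When that counter reaches $T$, the string $u$ becomes covered and is never again represented by an exit cell. Thus each string receives at most $T$ increments, and each probe after the first accounts for $T$ increments of its own. There are at most $N-2<mT$ increments in all, so at most $m-1$ probes follow the first.

Let $v$ be open at the end of the sweep. It was then uncovered throughout, and in particular $1\notin\mathrm{Pos}(v)$. At each $t\in\mathrm{Pos}(v)$ there was an exit cell, and it represented a nonempty suffix of $v$. There are at most $k-1$ such suffixes, and each received at most $T$ increments. Q.E.D.

We call an averaging sweep together with the following tagging sweep a *round*.

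*Proposition 3:* (a) A tagging sweep raises the flag if and only if an open string exists. (b) A round creates at most $m^*$ probes. (c) Every string that is open after a round has a proper suffix that was open before the round and has at least twice its weight.

*Proof:* A cell representing $v$ is hit at exactly the positions of $\mathrm{Pos}(v)$. Its final tag is therefore "mixed" if $v$ is mixed, the common successor if $v$ is pure, and empty otherwise.

(a) An exit cell represents an uncovered string, so a raised flag implies an open string. Conversely, the shortest uncovered suffix $v$ of an open string is visible and mixed. The same cell, representing $v$, is the exit cell at all positions of $\mathrm{Pos}(v)$, and it raises the flag.

(b) Suppose $v$ is a nonempty proper suffix of a visible mixed string $u$. The child of $v$ that is a suffix of $u$ is visible and mixed, so $v$ is not a tip. Hence no tip is a suffix of another, and by Proposition 1 there are at most $m^*$ tips. It also follows that a tip matching $t$ is the longest visible mixed suffix of $y_t$. So each tip $v$ receives exactly one probe, and that probe counts exactly the windows of $\mathrm{Pos}(v)$.

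(c) All windows counted for a tip end in that tip, so the new prototype does too. Every visible mixed string is a suffix of a tip, and is therefore covered after the round.

Let $u$ be open after the round. Then $u$ was not visible before it, and hence not covered. Let $v$ be the shortest suffix of $u$ that was not covered before the round. The string $v$ was visible, so $v\ne u$. It is mixed and had no visible children, so it was an open tip.

Suppose $|\mathrm{Pos}(u)|>|\mathrm{Pos}(v)|/2$. Then at each stage $j\le|u|$, the symbol of $u$ occurs in a strict majority of the windows counted for $v$. The new prototype ends in $u$, contrary to $u$ being open. Q.E.D.

The next proposition is the parsimony argument of [12]–[14], adjusted for the fact that a context cannot contain a blank.

*Proposition 4:* The marked strings, with their values as anticipations, form a correct table of size $m^*$.

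*Proof:* Let $v$ be relevant and $b\in\Sigma\cup\{\bot\}$. Consider sets of contexts ending in $v$ that give every position of $\mathrm{Pos}(v)$ its successor, where a position matched by none of them is given $b$. Let $G(v,b)$ be the least size of such a set. Let $H(v,b)$ be the least size when $v$ itself may not be used, with $H=\infty$ if this is impossible.

We show by induction on decreasing length that there is an integer $\mu(v)$ with

$$G(v,b)=\begin{cases}\mu(v)&\text{if } b\in F(v),\\ \mu(v)+1&\text{otherwise,}\end{cases}\tag{3}$$

and that the marking rule, started at $v$ with parent value $b$, yields such a set of this size. For pure $v$ this holds with $\mu(v)=0$.

Let $v$ be mixed. Its relevant children partition $\mathrm{Pos}(v)$, with one possible exception. If $v=p_1\cdots p_t$, the position $t$ is left over, and no context longer than $v$ matches it. Hence

$$H(v,b)=\sum_u G(u,b),\tag{4}$$

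summed over the relevant children $u$, except that $H(v,b)=\infty$ when $v=p_1\cdots p_t$ and $b\ne p_{t+1}$.

By (3) for the children and the definition of $F$, the function $H(v,\cdot)$ has a finite minimum $\mu(v)$, attained exactly on $F(v)$. Using $v$ as a context costs one and allows any symbol to replace $b$. Thus $G(v,b)=\min\{H(v,b),\,1+\mu(v)\}$, which is (3). The marking rule uses $v$ exactly when $b\notin F(v)$, and in both cases gives $v$ a value in $F(v)$. That value is right for the left-over position, if there is one. By induction and (4), the rule attains (3).

Contexts ending in different symbols never match the same position. So $m^*$ is the sum of $G(v,\bot)$ over the relevant strings of length one, and the marked strings attain it. Q.E.D.

*Proposition 5:* Let $S$ have an end marker, and let $\nu_j$ be the number of strings of length $j$, blanks allowed, that have positive weight. Then $\nu_j\le jm^*$ for all $j\ge1$, and $N-1\le km^*$.

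*Proof:* Fix a correct table of size $m^*$. Every symbol of positive weight ends some context, so $\nu_1\le m^*$.

Consider the pairs $(v,a)$ in which $|v|=j$ and $a$ is the successor of a position of $\mathrm{Pos}(v)$. For a given $v$, the positions won by contexts of length at most $j$ all have the same winner. Each longer context ends in only one $v$. So there are at most $\nu_j+m^*$ pairs.

A string of length $j+1$ that matches a position $t\ge2$ has the form $va$ for such a pair, with $a\ne p_N$. This excludes one pair, and position 1 adds at most one string. Hence $\nu_{j+1}\le\nu_j+m^*$.

Suppose a string of length $k$ matched two positions $t<t'$. Their successors would agree, and by induction $p_{t+i}=p_{t'+i}$ for all $i\le N-t'$. The end marker would then occur twice. Therefore $N-1=\nu_k\le km^*$. Q.E.D.

These propositions combine into the main result.

*Theorem 1:* Let $S$ have length $N$ and degree $k$, and let the network have $m$ detectors and STM capacity $r$.

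(a) If $k>r$, or if $k\le r$ and $m<m^*$, no table that the network can hold generates $S$.

(b) If $k\le r$ and $m\ge m^*$, the algorithm of Section III never has more than $m$ probes in a generation. It commits exactly $m^*$ detectors, and the trained network generates $S$. The number of sweeps is at most

$$\min\left\{2k+2,\;\;2\log\left(k\left\lceil\frac{N-1}{m}\right\rceil\right)+4\right\}.\tag{5}$$

(c) If, in case (b), $S$ has an end marker, the number of sweeps is at most $4\log k+4$.

*Proof:* Part (a) follows from Sections II and III-B.

For (b), Propositions 2 and 3(b) bound the size of every generation by $m$. By Proposition 3(a), round $i\ge1$ takes place only if some string is open after $i-1$ rounds. Applying Proposition 3(c) $i-1$ times, and then Proposition 2, shows that this string has length at least $i$ and weight at most $(k-1)T/2^{i-1}$. A mixed string has length at most $k-1$ and weight at least 2. Hence $i\le k-1$ and $2^i\le(k-1)T$. The number $\rho$ of rounds is thus at most $\min\{k-1,\log(kT)\}$. Counting, seeding, the first tagging and writing take four more sweeps. The total is $2\rho+4$, which gives (5).

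When settling begins, no string is open. So every mixed string is covered and every relevant string is visible, as Step 5 requires.

In the writing sweep, the mixed suffixes of the window are suffixes of the leader's prototype. The window has at most one further relevant suffix, which is pure and has a cell in the leader. The suffix of length one is always marked, so the leader finds a longest marked suffix. By Proposition 4, its value is the successor. The written table is thus part of the marked table and contains the winner at every position. It is therefore correct, and by minimality it has exactly $m^*$ contexts.

For (c), Proposition 5 gives $N-1\le km^*\le km$. Hence $T\le k$, and (5) is at most $4\log k+4$. Q.E.D.

## V. Other Model Properties

### A. Efficiency of Training

We now determine the worst case of the expansion rule, which shows that Theorem 1 cannot be obtained from a better analysis of that rule.

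*Theorem 2:* The expansion rule, applied to sequences of degree $k\le r$, has the following properties.

(a) If $m\ge N-1$, the table is correct after at most $4k(N-1)$ sweeps.

(b) For $M\ge2$ and $L\ge1$, let

$$S_{M,L}=X_1(AB)^L\,X_2(AB)^L\cdots X_M(AB)^L\,A\,\#,\tag{6}$$

over $M+3$ distinct symbols. Then $k=2L+1$, $N=Mk+2$ and $m^*\le2M+2$. For every $m$, the table is incorrect after each of the first $ML(L+1)/2$ sweeps, and this number is at least $k(N-2)/9$. If $m<ML$, the sequence is never learned.

(c) Over four symbols, there are sequences with an end marker and arbitrarily large degree $k$ that require at least $2^{k/2-3}$ sweeps.

*Proof:* (a) First we show, as in [1], that a detector $z$ remains the winner at the position $t$ that it last won. Suppose another detector is tuned, at a position $s$, to a context that matches $t$ and is longer than that of $z$. Then $z$ also matches $s$. The other detector won at $s$, so its old context was already longer than that of $z$. That old context also matches $t$, contrary to $z$ having been the winner at $t$ until then. Committed detectors thus win distinct positions, and $N-1$ detectors suffice.

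Next we bound the mismatches of one detector. Suppose it has consecutive wins at positions $s$ and $t$, possibly in different sweeps, with a mismatch at $t$. Suppose also that $d\ge k$ when it won at $s$. The context acquired at $s$ matches both positions and is mixed, so it is shorter than $k$. It must therefore be $p_1\cdots p_s$ with $s<k$. Then $t>s$, and the context grows at $t$ from a length in $\{1,\dots,k-1\}$. This happens at most $k-1$ times.

Every other mismatch occurs while $d\le k$, so there are at most $k+1$ of them. Hence both $d$ and the context length are at most $2k$.

A sweep that changes anything increases the sum of all degree parameters and context lengths, which is at most $4k(N-1)$. A sweep that changes nothing shows the table to be correct.

(b) Put $u_h=(AB)^{h-1}A$. The last $2L+1$ symbols at a position contain some $X_i$, and so identify the position, except at position $N-1$, where they are $u_{L+1}$. Since $(AB)^L$ is mixed, $k=2L+1$. A correct table of size $2M+2$ is

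$$A\to B,\quad B\to A,\quad u_{L+1}\to\#,\quad X_i\to A\ \ (i\le M),\quad X_i(AB)^L\to X_{i+1}\ \ (i<M).$$

Assume first an unlimited supply of detectors. We follow only those whose contexts end in $A$, since the others do not affect them. For $i\le M$ and $j\le L$, let $(i,j)$ denote the position matched by $X_iu_j$. These positions occur in lexicographic order and have successor $B$. The only other position holding $A$ is $N-1$, with successor $\#$.

Call $(i,j)$ *captured* if a context of length at least $2j$ matches it. Such a context contains $X_i$, so its detector wins there from then on and matches nowhere else. For $1\le h\le j$, say that the network is in *state* $(i,j,h)$ if the detectors we follow are exactly these:

- one capturing detector for each position before $(i,j)$;
- a *runner*, with context $u_h$, $d=2h$ and anticipation $\#$;
- possibly, if $h>1$, a *default*, with context $A$, $d=1$ and anticipation $B$.

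In any such state the table is incorrect, because the runner wins at $(i,j)$. The first sweep commits a default, which suffers a mismatch at $N-1$. It therefore ends in state $(1,1,1)$.

Consider a sweep that starts in state $(i,j,h)$. The first win of the runner is at $(i,j)$, where it is tuned to length $2h$. There are two cases.

1) $h<j$. The new context is $Bu_h$. A mismatch sets $d=2h+1$ and the anticipation to $B$. Every $B$ is preceded by $A$, so at its next win, which comes at $N-1$ at the latest, the runner is tuned to $u_{h+1}$. Its only further mismatch is at $N-1$, which sets $d=2h+2$ and the anticipation to $\#$. Uncaptured positions that it does not match go to the default, which is committed when first needed. The sweep ends in state $(i,j,h+1)$.

2) $h=j$. The new context is $X_iu_j$, so the runner captures $(i,j)$. Suppose $(i,j)\ne(M,L)$, and let $(i',j')$ be the next pair. The default, committed at $(i',j')$ if absent, wins all the remaining positions that hold $A$. Its mismatch at $N-1$ makes it the new runner. The sweep ends in state $(i',j',1)$.

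The network therefore passes through all $ML(L+1)/2$ states, one per sweep. This number equals $(N-2)(k^2-1)/(8k)$, which is at least $k(N-2)/9$ for $k\ge3$. In the last state at least $ML$ detectors are committed.

With a finite supply, the run is the same until an unmatched position finds no uncommitted detector. That position is never matched afterwards, since contexts only grow. Both claims follow.

(c) Use the symbols $0,1,Q,\#$, and let $q\ge1$. Concatenate the blocks $0\beta Q0$ over all $\beta\in\{0,1\}^q$, then the blocks $1\beta Q1$ over all such $\beta$, and append $\#$. The last $2q+4$ symbols at a position contain either a blank, or the latest $Q$ together with the $q+1$ symbols before it. They identify the position, so $k\le2q+4$.

The $2^q$ strings $\beta Q$ are mixed. Hence $k\ge q+2$, and by Proposition 1 a correct table has at least $2^q$ contexts ending in $Q$.

Within either half of the sequence, $Q$ always has the same successor. A detector committed at a position holding $Q$ therefore keeps the context $Q$ for the rest of that half. No other detector is committed at such a position meanwhile. Thus at most two are committed per sweep, and at least $2^{q-1}\ge2^{k/2-3}$ sweeps are needed. Q.E.D.

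Parts (a) and (b) give the worst-case order $Nk$ for every odd $k\ge3$ and every $N=Mk+2$ with $M\ge2$. Part (b) also shows that the rule can need $(k-1)/6$ times the optimal number of detectors. With an end marker the factor is at most $k$, by part (a) and Proposition 5. The choice $M=2$ gives the five-symbol family of the introduction.

The estimate $k(k+1)/2$ of [1, (18)] already fails for $S_{6,1}$. This sequence has length 20 and degree 3, and it is not learned after six sweeps. Stopping after $r(r+1)/2$ sweeps, as proposed in [1], can therefore abort a run that would have succeeded.

### B. Number of Detectors

We next show that $m^*$ is small for compressible sequences. Let $\sigma_j$ be the number of distinct substrings of $S$ of length $j$. The *substring complexity* is $\Delta=\max_j\sigma_j/j$. It is at most the number of phrases in the LZ77 parsing of $S$ [18], [19].

*Theorem 3:* If $k\le r$, and $p_1$ and $p_N$ each occur only once in $S$, then

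$$\Delta-1\;\le\;m^*\;\le\;\Delta+12\,\Delta\,\lceil\log k\rceil\log(2\Delta k).\tag{7}$$

The pairing used below resembles the comparison of cuts and flows in trees [20]. The charging argument is adapted from Kempa and Kociumaka [19, Lemma 3.1], who used it to count runs in the Burrows–Wheeler transform.

*Proof:* Proposition 5 gives $\sigma_j\le\nu_j+1\le jm^*+1$, and hence the lower bound. The upper bound takes three steps.

1°. *A table built from pairs.* Since $p_1$ is unique, no prefix of $S$ is mixed. So the positions of a mixed string are partitioned by its relevant children. We process the relevant strings by decreasing length, giving each at most one of its positions as a *delegate*.

A pure string takes any of its positions. A mixed string $v$ forms disjoint pairs among the delegates of its children, the two members of a pair having different successors. It continues until all the remaining delegates have the same successor. Each child whose delegate was paired becomes a context anticipating that delegate's successor. One remaining delegate, if there is any, becomes the delegate of $v$. Finally, each string of length one that has a delegate becomes a context in the same way.

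By induction, once $v$ is processed, every position of $\mathrm{Pos}(v)$ not yet matched by a context has the successor of the delegate of $v$. There is no such position if $v$ has no delegate. Each position thus gets the right anticipation from the first context that matches it, which is also the longest. So $m^*\le\sigma_1+2P$, where $P$ is the number of pairs.

2°. *Paired positions have distinct pasts.* Fix $\ell\ge1$, and consider the $P_\ell$ pairs formed at strings with length in $[\ell,2\ell)$. A position lies in at most one pair. We claim that the positions in these pairs are distinguished by their last $2\ell$ symbols.

Let $t$ and $t'$ be two of them with the same last $2\ell$ symbols, paired as the delegates of $u$ and $u'$, where $|u'|\le|u|\le2\ell$. Then $u$ matches $t'$. A delegate of $u'$ is also the delegate of every longer relevant string that matches it. So $t'$ is the delegate of $u$, and $t'=t$.

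3°. *Counting the pairs.* Pad $S$ with blanks on both sides, and let $\mathcal D_j$ be the set of its substrings of length $j$. At most $2j-1$ of them contain a blank. Since $\Delta\ge\sigma_1\ge2$, we have $|\mathcal D_j|\le2\Delta j$.

Let $\omega(g)$ be the number of members of $\mathcal D_\ell$ that begin with $g$. Call an index $i$ *light* for $s_1\cdots s_\ell\in\mathcal D_\ell$ if $\omega(s_1\cdots s_i)\le\omega(s_1\cdots s_{i-1})/2$. Each member has at most $\log|\mathcal D_\ell|$ light indices.

Take one of the $P_\ell$ pairs, formed at $v$, and take $i\in\{1,\dots,\ell\}$. Let $g$ be the suffix of $v$ of length $i-1$. The two successors differ, so one member $t$ of the pair satisfies $\omega(gp_{t+1})\le\omega(g)/2$. Let $e\in\mathcal D_{3\ell}$ be the substring whose $(2\ell+i)$th symbol is this occurrence of $p_{t+1}$. Then $i$ is light for the last $\ell$ symbols of $e$.

Together, $e$ and $i$ determine the last $2\ell$ symbols at $t$. By 2° they determine the pair. Hence

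$$\ell P_\ell\le|\mathcal D_{3\ell}|\log|\mathcal D_\ell|\le6\Delta\ell\log(2\Delta\ell).$$

Mixed strings have length less than $k$. Summing over the $\lceil\log k\rceil$ powers of two $\ell<k$ gives $P\le6\Delta\lceil\log k\rceil\log(2\Delta k)$, and (7) follows. Q.E.D.

Under the hypotheses of Theorem 3, a sequence with $z$ LZ77 phrases is therefore learned with $O(z\log(2k)\log(2zk))$ detectors in at most $4\log k+4$ sweeps.

### C. Multiple Sequences

Several sequences can be trained together by presenting all of them in each sweep, with the STM cleared between them. Pool their positions, and assume that positions with equal windows have equal successors. This is necessary if each sequence is to be generated from its first component.

Theorem 1(b) then holds with $k$ and $m^*$ defined for the pooled positions, and with $N-1$ replaced by their number. Its proof used the fact that there is a single sequence only to see that a string containing a blank is not mixed. That remains true, because all positions matched by such a string of length at most $r$ have the same window. For the same reason, the left-over positions at a string in Proposition 4 share one successor.

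## VI. General Discussion

Theorem 1 closes the gap between what the context detectors of the anticipation model can represent and what they can be trained to produce. The optimum $m^*$ is taken over tables, which are the states that one-shot normalized Hebbian tuning can reach. We make no claim about detectors with arbitrary real weights, or about hierarchies that use chunking to overcome the condition $k\le r$.

The improvement has a price during training. The algorithm needs counters and tags at the connections, a competition among probes, global control of the steps, and the broadcasts of the settling step. We do not argue that these are biologically plausible.

The sweep bound should be read with the architecture in mind. By Proposition 5, a general computer with room for $m^*$ windows could store an end-marked sequence and process it offline. In our algorithm nothing is replayed internally, and a cell learns only from the current STM content and the next input. Whether such units can reach $m^*$ in fewer than order $\log k$ sweeps is open. Theorem 2 concerns the worst case, so the conjecture of [1] that the expansion rule takes about $k$ sweeps on average also remains open.
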